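# From Active to Passive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much active learning can gain over passive learning on a given problem. The EIWAL algorithm of Cortes et al. [2019] has excess error roughly $\sqrt{\tau\log|\mathcal H|}/T$ after seeing $T$ points and labeling $\tau$ of them. A small label count therefore certifies that the problem is also easy for a passive learner. We show that a relation of this form constrains all active learners, even those with unlimited unlabeled data. For classification, suppose that some active learner guarantees excess error $\epsilon$ with $\tau\ge\log|\mathcal H|$ labels. We give a single passive algorithm whose excess error is then at most $\epsilon+O(\sqrt{\tau\log|\mathcal H|}/T)$, for the same hypothesis set and marginal, at a comparable noise level. We next prove a conversion for every bounded loss and every convex family of distributions that is closed under splicing along two regions. In this generality $\epsilon$ is multiplied by $\log_2\log_2T$, and we show that this factor is necessary, including its leading constant.

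## 1 Introduction

Labels are usually the expensive part of a training set, and an active learner economizes on them by choosing which points to label. Most of the theory asks how few labels suffice. Someone facing a specific hypothesis set and input distribution also needs the converse: how much can be gained at best?

Many lower bounds are known. With VC dimension $d$ and best-in-class error $\nu$, reaching excess error $\epsilon$ can require $d\nu^2/\epsilon^2$ labels [Kääriäinen, 2006, Beygelzimer et al., 2009], and Hanneke [2025] attained this leading term for every class. Analogous bounds hold under margin conditions [Castro and Nowak, 2008, Raginsky and Rakhlin, 2011, Hanneke and Yang, 2015]. In these results, the proof chooses the marginal distribution or the class. They do not compare the two modes of learning on an arbitrary given problem.

Our starting point is the work of Cortes et al. [2019] on region-based active learning. Write $d=\log|\mathcal H|$. Their Theorem 1 bounds the excess error of EIWAL by $(\sqrt{\tau d}+d)/T$, up to logarithmic factors, where $T$ is the length of the stream and $\tau$ is the sum of the request probabilities. A passive learner with $T$ examples can simulate EIWAL, so this is also a passive guarantee, expressed through an active label count.

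We ask whether this is a property of EIWAL or of active learning itself. *If some active learner reaches error $\epsilon$ with $\tau$ labels, do about $\sqrt{\tau d}/\epsilon$ passive examples suffice?* This number is the geometric mean of $\tau$ and the worst-case passive bound $d/\epsilon^2$. Simulation does not answer the question, since a general active learner may query points that a sample of this size would never contain.

We show that the answer is yes, in three forms.

- For classification, it holds for empirical risk minimization (ERM) on any single distribution, provided that the active learner succeeds on certain perturbations of that distribution (Theorem 1).
- It holds for every hypothesis set, marginal and noise level, for a passive algorithm that learns a partition into two regions (Theorem 3).
- It holds for every bounded loss and every convex family closed under splicing along two regions, at the price of a factor $\log_2\log_2T$ in the error (Theorem 4). This factor is asymptotically exact (Theorem 7).

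The closest general comparison we know concerns the separable case. For a fixed marginal, metric entropy bounds the number of queries from below [Kulkarni et al., 1993] and governs passive learning [Benedek and Itai, 1991], which limits the savings to a factor of order $1/\epsilon$. With noise, Katz-Samuels et al. [2021] gave instance-dependent complexity measures. Their pairwise measure controls the diameter of the set of good hypotheses, and this leads to $d\sqrt\tau/\epsilon$ passive examples, a factor $\sqrt d$ more than our bound. Shahverdikondori et al. [2026] determined the largest gain of the optimal allocation across finitely many unrelated contexts. Our Corollary 2 shows that, in classification, no class of constant diameter permits a gain of larger order. Balcan and Long [2013] derived passive bounds from one particular active algorithm, and Hanneke [2012] converted passive learners into active ones. Conversions from queries to samples are also studied in property testing [Goldreich and Ron, 2016].

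Section 2 fixes the notation. Section 3 treats classification, and Section 4 gives the general conversion. Section 5 shows that the bounds are tight, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Preliminaries

**Definitions.** Let $\mathcal X$ be the input space, $\mathcal Y=\{-1,+1\}$ the label set, and $\mu$ an arbitrary distribution on $\mathcal X$. Every distribution on $\mathcal X\times\mathcal Y$ that we consider has marginal $\mu$. We identify it with its regression function $\eta(x)=\mathbb E[y\mid x]$.

The hypothesis set $\mathcal H$ is finite, with $|\mathcal H|\ge2$ and $d=\log|\mathcal H|$. Logarithms are natural unless a base is shown. For a loss $\ell$ with values in $[0,1]$, let $R_P(h)=\mathbb E_P[\ell(h(x),y)]$ and $R_P^*=\min_{h\in\mathcal H}R_P(h)$. We drop the subscript when $P$ is clear. The *excess error* of a learner with output $f$ is $\mathbb E[R_P(f)]-R_P^*$.

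Let $\mathcal A_\nu=\{P:R_P^*\le\nu\}$, so that $\mathcal A_1$ contains every distribution with marginal $\mu$. By analogy with region-based hypothesis sets, the *two-region closure* of a family $\mathcal P$ is
$$\mathcal P_{[2]}=\big\{1_U\,\eta+1_{\mathcal X\setminus U}\,\eta' :\ \eta,\eta'\in\mathcal P,\ U\subseteq\mathcal X\text{ measurable}\big\}.$$

**Learning scenario.** An active learner with budget $\tau\ge1$ knows $\mu$. It adaptively chooses at most $\tau$ points, with repetitions allowed, and receives a fresh label for each. This covers pool-based and on-line algorithms with any amount of unlabeled data. A passive learner receives $T$ i.i.d. examples.

We write $\mathrm{Act}(\mathcal P,\tau)$ and $\mathrm{Pass}(\mathcal P,T)$ for the minimax excess errors over $\mathcal P$. Learners may be randomized and, as in Cortes et al. [2019], return an element of $\mathcal H$. For the zero-one loss, $\mathrm{Act}^\circ\le\mathrm{Act}$ denotes the minimax value when the active learner may return any classifier.

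## 3 Classification

In this section, hypotheses take values in $\{-1,+1\}$ and the loss is the zero-one loss. Success on one distribution says nothing about a learner, which could have the answer built in. Our first result therefore tests the active learner on a family of perturbations.

**Theorem 1 (ERM).** *Let $\tau\ge d$, let $P$ have regression function $\eta$, and let $s\in[0,1]$ satisfy $s|\eta|\le1/2$ everywhere. Define*
$$\mathcal N=\Big\{s\eta+\lambda h:\ h\in\mathcal H,\ 0\le\lambda\le\tfrac18\sqrt{d/\tau}\Big\}.$$
*Then any empirical risk minimizer $h_T$ on $T$ examples from $P$ satisfies*
$$\mathbb E[R(h_T)]-R^*\le\frac13\,\mathrm{Act}(\mathcal N,\tau)+342\,\frac{\sqrt{\tau d}}{T}.$$
*For $s=0$, the same holds with $\mathrm{Act}^\circ$ in place of $\mathrm{Act}$.*

The ORIWAL algorithm of Cortes et al. [2019] gives a region of mass $\mathsf p_k$ a share of the budget proportional to $\mathsf p_k^{2/3}$, when the regions have equally large hypothesis sets. This can save labels with no assumption on the noise. Theorem 1 limits all savings of this kind.

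**Corollary 2.** *Let $\Delta=\max_{h,h'\in\mathcal H}\mu(h\ne h')>0$ and $\tau\ge d$. With $T\ge5130\,\tau\sqrt d/\Delta$ examples, ERM has excess error at most $\mathrm{Act}^\circ(\mathcal A_1,\tau)$ on every distribution with marginal $\mu$.*

For constant $\Delta$, the savings are thus $O(\sqrt d)$. Section 5 shows that the allocation of ORIWAL attains this order on a suitable partition.

Every member of $\mathcal N$ has best-in-class error at least $3/16$, so Theorem 1 does not constrain learners that exploit a small $R^*$. To constrain those, we confine the perturbation to a region whose mass is of order $R^*$.

Algorithm 1, called RERM (Region-based ERM), finds such a region. It trains a pilot $g$, learns a soft indicator $q$ of the points where $g$ should not be trusted, and retrains there. The weights follow the product update of Cesa-Bianchi et al. [2007]. The idea of isolating a noisy region appears in Bousquet and Zhivotovskiy [2021] and Hanneke [2025].

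---

**Algorithm 1** RERM$(\mathcal H,\ S^{(1)},S^{(2)},S^{(3)})$, with $T$ examples in each sample

1. Let $g$ be an empirical risk minimizer on $S^{(1)}$. Set $c_1=1$ and $w_1(h)=1/|\mathcal H|$.
2. For each $(x_t,y_t)$ in $S^{(2)}$, $t=1,\dots,T$:
   - $W_t(x)\leftarrow\sum_h w_t(h)1_{h(x)\ne g(x)}$ and $q_t\leftarrow W_t/(W_t+c_t)$
   - $z_t\leftarrow1_{g(x_t)\ne y_t}$
   - $w_{t+1}(h)\leftarrow w_t(h)\big[1+(1-q_t(x_t))1_{h(x_t)\ne g(x_t)}(z_t-\tfrac18)\big]$
   - $c_{t+1}\leftarrow c_t\big[1-q_t(x_t)(z_t-\tfrac18)\big]$
3. Set $q=\frac1T\sum_tq_t$. Let $\widehat h\in\mathcal H$ minimize the mean over $S^{(3)}$ of
$$q(x)1_{h(x)\ne y}+\tfrac12(1-q(x))1_{h(x)\ne g(x)}.$$
4. Draw $u$ uniformly from $[0,1]$. Return $f_T$, equal to $\widehat h$ on $\{q>u\}$ and to $g$ elsewhere.

---

**Theorem 3 (RERM).** *Let $P$ be any distribution, and set $\nu=220\big(R^*+\log(T|\mathcal H|)/T\big)$. For every $\tau\ge d$,*
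$$\mathbb E[R(f_T)]-R^*\le\frac14\,\mathrm{Act}^\circ(\mathcal A_\nu,\tau)+267\,\frac{\sqrt{\tau d}}{T}.$$

RERM uses no unlabeled data and does not know $\mu$, $R^*$ or $\tau$. The active learner on the right-hand side may be designed for $\mu$, $\nu$ and $\tau$.

Read in the other direction, the theorem turns a passive lower bound for a given marginal into an active one for the same marginal. Suppose that every passive learner with $3T$ examples has worst-case excess error at least $\epsilon$ at some noise level. Then reaching $\epsilon$ actively at the corresponding level $\nu$ requires
$$\max\{\tau,d\}=\Omega(\epsilon^2T^2/d).$$
For example, $T\asymp d\nu/\epsilon^2$ gives $d\nu^2/\epsilon^2$. The lower bound of Beygelzimer et al. [2009] therefore holds under every marginal for which the passive bound is tight.

## 4 Region-Based Conversion

The proofs for Section 3 plant a hypothesis in the labels and recover it from the output of the active learner. They rely on the zero-one loss and on the freedom to perturb the labels. We now allow any bounded loss and any convex family $\mathcal P$, which may encode strong prior knowledge.

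### 4.1 The Conversion

Draw $P$ from a prior on $\mathcal P$, and consider a hypothesis $G$ chosen with knowledge of $P$. Call the mutual information between $G$ and $P$, given the examples seen so far, the *advice* of $G$. The best-in-class hypothesis has advice at most $d$. A hypothesis with no advice can be produced by a passive learner. We use the active learner to reduce the advice step by step.

The examples can reveal no more about $G$ than its advice. Hence there is a time at which the next example reveals little about $G$. At that time, compare the posterior mean $P^0$ of $P$ with the posterior mean $P^1$ given $G$ as well. The two are close on average over $x$, but may differ greatly on a small region, which an active learner would seek out.

We replace $P^1$ by $P^0$ on that region and run the active learner on the spliced distribution. Its output is almost as accurate as $G$. It also has little advice, because no query now reveals much about $G$.

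Measuring a target by the information needed to specify it is an idea from the analysis of Thompson sampling [Russo and Van Roy, 2022]. The new step is to use an active learner, run on a spliced distribution, to compress the target.

### 4.2 Theoretical Analysis

For $T\ge4$, let $k_T=\lceil\log_2\log_2T\rceil$.

**Theorem 4.** *For every loss with values in $[0,1]$, every convex family $\mathcal P$, and all $\tau\ge1$ and $T\ge4$,*
$$\mathrm{Pass}(\mathcal P,T)\le k_T\,\mathrm{Act}(\mathcal P_{[2]},\tau)+91\,\frac{\sqrt{\tau d}}{T}.$$
*Moreover, whatever the size of $\mathcal H$,*
$$\mathrm{Pass}(\mathcal P,T)\le(k_T+1)\,\mathrm{Act}(\mathcal P_{[2]},\tau)+91\,\frac{\tau}{T}.$$

Any family defined by pointwise bounds $a(x)\le\eta(x)\le b(x)$ is convex and equals its two-region closure. The family $\mathcal A_\nu$ is not convex in general, but a pilot hypothesis reduces it to a convex one. This gives the following statement, which covers the normalized logistic loss used by Cortes et al. [2019].

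**Corollary 5.** *For every loss with values in $[0,1]$, and all $\nu\ge0$, $\tau\ge1$ and $T\ge4$, let $\nu'=8\big(\nu+\log(T|\mathcal H|)/T\big)$. Then*
$$\mathrm{Pass}(\mathcal A_\nu,2T)\le k_T\,\mathrm{Act}(\mathcal A_{\nu'},\tau)+93\,\frac{\sqrt{\tau d}}{T}.$$

### 4.3 Discussion

Theorem 4 is false with $\mathcal P$ in place of $\mathcal P_{[2]}$. Let $\mathcal X=\{x_0,x_1\}$ with $\mu(x_1)=T^{-2}$, and let $\mathcal H$ contain the two constant classifiers. Consider the convex family
$$\eta(x_0)=\frac{s}{2\sqrt T},\qquad \eta(x_1)=s,\qquad s\in[-1,1].$$
A passive learner confuses $s=1$ with $s=-1$ with constant probability, and so has excess error $\Omega(T^{-1/2})$. A majority vote over $\tau=\lceil\sqrt T\rceil$ labels of $x_1$ has excess error $O(T^{-3/4})$, and $\sqrt{\tau d}/T$ has the same order. Here a negligible region reveals the answer for the rest of the space. Closure under splicing removes this possibility.

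Unlike RERM, the passive learner of Theorem 4 comes from a minimax argument. It depends on $\mathcal P$, and hence on $\mu$, and we make no claim about its running time.

## 5 Tightness

We first consider the term $\sqrt{\tau d}/T$. The example is the classical one with $n$ light points and one heavy point [Beygelzimer et al., 2009], with each point viewed as a region.

**Proposition 6.** *Let $n,K\ge1$ and $800K^2n\le\tau\le T$. There are a marginal and a region-based set of $2^n$ classifiers such that*
$$\mathrm{Pass}(\mathcal A_1,T)\ge K\,\mathrm{Act}(\mathcal A_1,\tau)+\frac{\sqrt{\tau d}}{566\,KT}.$$
*This remains true if the passive learner may return any classifier.*

Thus, in Theorems 1 and 3, no constant in front of the active error allows a second term of smaller order.

A variant shows that Corollary 2 is tight. Take $n$ regions of mass $n^{-3/2}$ and one region with the remaining mass, with two constant classifiers on each. These are the extremal masses found by Shahverdikondori et al. [2026]. The allocation of ORIWAL gives about half of the labels to the heavy region and saves a factor $\Omega(\sqrt d)$; see Appendix C.

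The factor $k_T$ is the number of times that the conversion calls the active learner. It cannot be avoided.

**Theorem 7.** *There is a sequence of classification problems with convex families $\mathcal P=\mathcal P_{[2]}$, and parameters $\tau$, $\epsilon>0$ and $T\to\infty$, along which*
$$\mathrm{Act}(\mathcal P,\tau)\le(1+o(1))\,\epsilon,\qquad\frac{\sqrt{\tau d}}{T}=o(\epsilon),\qquad\mathrm{Pass}(\mathcal P,T)\ge(1-o(1))\,k_T\,\epsilon.$$

The construction has about $k_T$ regions, each of which contributes up to order $\epsilon$ to the error. A hypothesis's labels on one region encode its behavior on all earlier regions, in a form that a few chosen queries can decode. An active learner loses only on the last informative region, whereas a passive learner loses on all of them.

## 6 Conclusion

The relation between label count and error in the analysis of EIWAL extends to all active learners. For classification, passive sample complexity is at most of the order of the geometric mean of the active label complexity and $d/\epsilon^2$, for every marginal and at comparable noise levels. For general losses and convex families closed under splicing, the same holds up to an iterated logarithm in the error, which is necessary.

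Several questions remain. Can $k_T$ be removed from Corollary 5? Does Theorem 4 extend to active learners that predict outside $\mathcal H$, or to nonconvex families such as those defined by margin conditions? Can $\log|\mathcal H|$ be replaced by the VC dimension without a logarithmic loss?

## A Proofs for Classification

We write $\mathrm{kl}(a,b)$ for the relative entropy between $\pm1$-valued variables with means $a$ and $b$. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following standard facts.

- **(F1)** $\mathrm{kl}(a,b)\le(a-b)^2/(1-b^2)$ for $|b|<1$, and $\mathrm{kl}(\lambda,-\lambda)\le8\lambda^2/3$ for $0\le\lambda\le1/2$.
- **(F2)** If $\mathrm{kl}(\eta(x),\eta'(x))\le\kappa$ for all $x$, then the runs of an active learner with budget $\tau$ under $\eta$ and $\eta'$ have relative entropy at most $\tau\kappa$. This is the chain rule.
- **(F3)** $I(U;V\mid W)\le\mathbb E\,\mathrm{KL}(P_{V\mid U,W}\,\|\,Q_W)$ for any laws $Q_W$ that depend only on $W$.
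- **(F4)** $\mathbb E\,\Psi(U,V)\le I(U;V)+\log\mathbb E\,e^{\Psi(U',V')}$ for bounded $\Psi$, where $U'$ and $V'$ are independent with the laws of $U$ and $V$.

The next lemma is a chained mutual information bound in the style of Asadi et al. [2018] and Zhou et al. [2022]. Here the active learner builds the chain. For $q\colon\mathcal X\to[0,1]$, let
$$R^q(h)=\mathbb E_P[q(x)1_{h(x)\ne y}],\qquad\rho(f,h)=\int q\,1_{f\ne h}\,d\mu,$$
and let $\widehat R^q$ be the empirical version of $R^q$ on a sample $S\sim P^T$.

**Lemma 8.** *Let $\tau\ge d$ and $\phi\colon\mathcal H\to[0,\infty)$. Suppose that there are a regression function $\eta_0$ and an active learner with budget $\tau$ with the following property. For every $h\in\mathcal H$ and $0<\lambda\le\frac18\sqrt{d/\tau}$, there is a regression function $\eta_{h,\lambda}$ such that*

1. *$\mathrm{kl}(\eta_{h,\lambda}(x),\eta_0(x))\le2\lambda^2$ for all $x$;*
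2. *the output $f$ of the learner under $\eta_{h,\lambda}$ satisfies $\lambda\,\mathbb E\rho(f,h)\le\phi(h)$.*

*Then every $G_0\in\mathcal H$ selected using $S$ satisfies*
$$\mathbb E\big[R^q(G_0)-\widehat R^q(G_0)\big]\le\frac14\,\mathbb E\phi(G_0)+256\,\frac{\sqrt{\tau d}}T.$$

*Proof.* Let $\Phi=\mathbb E\phi(G_0)$ and $\lambda_j=4^{-j}\cdot\frac18\sqrt{d/\tau}$. Given $G_j$, run the learner on simulated labels from $\eta_{G_j,\lambda_j}$, and call its output $F_j$. Draw $G_{j+1}$ from the conditional law of $G_j$ given $F_j$. This defines a Markov chain
$$S\to G_0\to F_0\to G_1\to F_1\to\cdots.$$

The pairs $(G_j,F_j)$ and $(G_{j+1},F_j)$ have the same law. In particular, every $G_j$ has the law of $G_0$. The triangle inequality and the second assumption give
$$\mathbb E\rho(G_j,G_{j+1})\le2\Phi/\lambda_j.$$
By (F2) and (F3), $I(G_{j+1};S)\le I(G_j;F_j)\le2\tau\lambda_j^2\le d\,16^{-j-1}$. Since $I(G_0;S)\le d$, we have for all $j\ge0$
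$$I(G_j,G_{j+1};S)=I(G_j;S)\le d\,16^{-j}.$$

Let $X_h=R^q(h)-\widehat R^q(h)$. For fixed $h$ and $h'$, the variable $T(X_h-X_{h'})$ is a sum of $T$ independent centered terms. Each is bounded by $2$ in absolute value and has variance at most $\rho(h,h')$. Since $e^v\le1+v+v^2$ for $|v|\le1$, for $0<u\le1/2$ we have
$$\mathbb E\exp\big(uT(X_h-X_{h'})-u^2T\rho(h,h')\big)\le1.$$
Apply (F4) with $u=2^{-j}\lambda_j/16$:
$$\mathbb E[X_{G_j}-X_{G_{j+1}}]\le\frac{2u\Phi}{\lambda_j}+\frac{d\,16^{-j}}{uT}=2^{-j}\Big(\frac\Phi8+128\frac{\sqrt{\tau d}}T\Big).$$
Finally, $\mathbb EX_{G_j}\to0$ by Pinsker's inequality, because $I(G_j;S)\to0$ and each $X_h$ is bounded and centered. Summing over $j\ge0$ proves the claim. □

*Proof of Theorem 1.* Take an active learner with excess error at most $\epsilon$ on $\mathcal N$. Set $q=1$, $\eta_0=s\eta$ and $\eta_{h,\lambda}=s\eta+\lambda h$. The first assumption of Lemma 8 follows from (F1). Under $Q=\eta_{h,\lambda}$, every classifier $f$ satisfies
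$$R_Q(f)-R_Q(h)=s\big(R(f)-R(h)\big)+\lambda\rho(f,h).$$
For the output of the learner, the left-hand side has expectation at most $\epsilon$. If $f\in\mathcal H$ or $s=0$, the second assumption therefore holds with $\phi(h)=\epsilon+R(h)-R^*$.

Let $r=\mathbb E R(h_T)-R^*$. The expected empirical error of $h_T$ is at most $R^*$, so Lemma 8 gives
$$r\le\frac{\epsilon+r}{4}+256\frac{\sqrt{\tau d}}{T}.$$
Rearrange and take the infimum over $\epsilon$. □

*Proof of Corollary 2.* Choose $h,h'$ with $\mu(h\ne h')=\Delta$, and consider $\eta_\pm=\pm\lambda h1_{h\ne h'}$ with $\lambda=1/(2\sqrt\tau)$. The excess errors of any classifier under these two distributions are nonnegative and sum to $\lambda\Delta$. By (F1) and (F2), the two runs of any learner have relative entropy at most $2/3$. Hence
$$\mathrm{Act}^\circ(\mathcal A_1,\tau)\ge\frac{\lambda\Delta}2\Big(1-\frac1{\sqrt3}\Big)\ge\frac{\Delta}{10\sqrt\tau}.$$
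For the stated $T$, we have $342\sqrt{\tau d}/T\le\Delta/(15\sqrt\tau)\le\frac23\mathrm{Act}^\circ(\mathcal A_1,\tau)$. Apply Theorem 1 with $s=0$. □

For RERM we need a standard concentration bound. Let $L=\log(T|\mathcal H|)$.

**Lemma 9.** *Let $v_1,\dots,v_T\in[0,1]$ be an adapted sequence with conditional means $\bar v_t$. Each of the inequalities*
$$\sum v_t\le2\sum\bar v_t+L,\qquad\sum\bar v_t\le2\sum v_t+2L$$
*fails with probability at most $e^{-L}$. Consequently, for any loss in $[0,1]$, an empirical risk minimizer $g$ on $T$ examples satisfies $R(g)\le4R^*+4L/T$ with probability at least $1-3/(2T)$.*

*Proof.* On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Therefore
$$\mathbb E\,e^{\sum v_t-2\sum\bar v_t}\le1,\qquad\mathbb E\,e^{\frac12\sum\bar v_t-\sum v_t}\le1,\tag{1}$$
and Markov's inequality gives the first claim. For the second, apply the first inequality to the losses of a best hypothesis, and the other to the losses of each $h\in\mathcal H$. The total failure probability is at most $(|\mathcal H|+1)e^{-L}\le3/(2T)$. □

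*Proof of Theorem 3.* Let $h^*$ be a best hypothesis, and write
$$D=1_{h^*\ne g},\qquad e(x)=\mathbb P[y\ne g(x)\mid x],\qquad\pi(h)=\int(1-q)1_{h\ne g}\,d\mu.$$

*The weights.* All weights stay positive. Since $(1-q_t)W_t=q_tc_t$, the total $c_t+\sum_hw_t(h)$ equals $2$ at all times. Hence $w_{T+1}(h^*)/w_1(h^*)\le2|\mathcal H|$ and $c_{T+1}\le2$.

By concavity, $\log(1+av)\ge a\log(1+v)$ for $a\in[0,1]$ and $v>-1$. For $z\in\{0,1\}$, direct evaluation gives
$$\log(\tfrac78+z)\ge\tfrac23(z-\tfrac14),\qquad\log(\tfrac98-z)\ge\tfrac19(1-20z).$$
Taking logarithms in the two bounds on the weights, we obtain
$$\sum_t(1-q_t(x_t))D(x_t)(z_t-\tfrac14)\le3d,\qquad\sum_tq_t(x_t)\le20\sum_tz_t+9\log2.\tag{2}$$
The first inequality implies
$$\mathbb E\int(1-q)D\,(e-\tfrac14)\,d\mu\le3d/T.\tag{3}$$
Combine the second with Lemma 9, applied to $g$, to $(z_t)$ and to $(q_t(x_t))$. With probability at least $1-5/(2T)$,
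$$\int q\,d\mu\le320R^*+380L/T.\tag{4}$$

*The error.* The error of $f_T$, averaged over $u$, is $R^q(\widehat h)+\int(1-q)e\,d\mu$. Also,
$$R^*=R^q(h^*)+\int(1-q)\big[e+D(1-2e)\big]d\mu.$$
The difference between these two quantities is
$$\Gamma+2\int(1-q)D\,(e-\tfrac14)\,d\mu,\qquad\text{where }\Gamma=R^q(\widehat h)-R^q(h^*)-\tfrac12\pi(h^*)\le1.\tag{5}$$

Condition on $S^{(1)}$ and $S^{(2)}$, and suppose that (4) holds. Let $\widehat\pi$ be the empirical version of $\pi$ on $S^{(3)}$. By (1) and Jensen's inequality, $\mathbb E\max_h\big(\frac12\pi(h)-\widehat\pi(h)\big)\le d/T$. The definition of $\widehat h$ then gives
$$\mathbb E\Gamma\le\mathbb E\big[R^q(\widehat h)-\widehat R^q(\widehat h)\big]-\tfrac14\mathbb E\pi(\widehat h)+\frac d{2T}.\tag{6}$$

*The active learner.* Take one with excess error at most $\epsilon$ on $\mathcal A_\nu$. Here $\epsilon\ge0$, since this family contains separable distributions. Set
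$$\eta_0=(1-q)g,\qquad Q=\eta_{h,\lambda}=(1-q)g+\lambda qh.$$
By (F1), the pointwise relative entropy is at most $\lambda^2q/(2-q)\le\lambda^2$. By (4) and $\lambda\le1/8$, we have $R_Q(g)\le\frac9{16}\int q\,d\mu\le\nu$, so $Q\in\mathcal A_\nu$. Every classifier $f$ satisfies
$$R_Q(f)-R_Q(h)=\pi(f)-\pi(h)+\lambda\rho(f,h).$$
Since $\pi(f)\ge0$, Lemma 8 applies with $\phi=\epsilon+\pi$. The terms in $\pi$ cancel in (6), leaving
$$\mathbb E\Gamma\le\frac\epsilon4+256\frac{\sqrt{\tau d}}{T}+\frac{d}{2T}.$$

By (3), (5) and the failure probability of (4), the excess error is at most
$$\frac\epsilon4+256\frac{\sqrt{\tau d}}T+\frac{13d+5}{2T}.$$
The claim follows because $\log2\le d\le\sqrt{\tau d}$. □

## B Proofs for the Conversion

Fix a finitely supported prior on $\mathcal P$ and draw $P$ from it. Let $Z_1,Z_2,\dots$ be i.i.d. from $P$, and write $S_t=(Z_1,\dots,Z_t)$. An *advised hypothesis at time $t$* is a random $G\in\mathcal H$ generated from $(P,S_t)$ and independent randomness. Its *advice* is $I(G;P\mid S_t)$.

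Throughout, $A$ is an active learner with budget $\tau$ and excess error at most $\epsilon$ on $\mathcal P_{[2]}$.

**Lemma 10.** *Let $G$ be an advised hypothesis at time $t$ with advice at most $\alpha$. Let $m\ge1$ be an integer and let $\alpha'>0$. There is an advised hypothesis $G'$, at a deterministic time $s\le t+m-1$, with advice at most $\alpha'$ and*
$$\mathbb E R_P(G')\le\mathbb E R_P(G)+\epsilon+\frac\alpha m\sqrt{\frac{2\tau}{\alpha'}}.$$

*Proof.* Given $(P,S_t)$, the later examples are independent of $G$. The chain rule and the data-processing inequality give
$$\sum_{s=t}^{t+m-1}I(G;Z_{s+1}\mid S_s)=I(G;Z_{t+1},\dots,Z_{t+m}\mid S_t)\le\alpha.$$
Choose an $s$ whose term is at most $\alpha/m$, and define
$$P^0=\mathbb E[P\mid S_s],\qquad P^1=\mathbb E[P\mid S_s,G].$$
Both belong to $\mathcal P$ by convexity. Let $\eta^0$ and $\eta^1$ be their regression functions, and put $r(x)=\mathrm{kl}(\eta^1(x),\eta^0(x))$.

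The distributions $P^0$ and $P^1$ are the conditional laws of $Z_{s+1}$ given $S_s$ and given $(S_s,G)$. Both have marginal $\mu$, so
$$\mathbb E\int r\,d\mu=I(G;Z_{s+1}\mid S_s)\le\alpha/m.$$

Let $\kappa=\alpha'/\tau$. Let $Q\in\mathcal P_{[2]}$ have regression function $\eta^0$ on $\{r>\kappa\}$ and $\eta^1$ elsewhere. Define $G'$ as the output of $A$ on labels simulated from $Q$ with fresh randomness. Then $G'$ is an advised hypothesis at time $s$, and it is independent of $P$ given $(S_s,G)$.

*Advice.* At every point, the label under $Q$ has relative entropy at most $\kappa$ with respect to the label under $P^0$. Moreover, $P^0$ depends only on $S_s$. By (F2) and (F3),
$$I(G';P\mid S_s)\le I(G';G\mid S_s)\le\tau\kappa=\alpha'.$$

*Error.* By Pinsker's inequality, every $h\in\mathcal H$ satisfies
$$|R_Q(h)-R_{P^1}(h)|\le\int_{r>\kappa}\sqrt{r/2}\,d\mu\le\frac1{\sqrt{2\kappa}}\int r\,d\mu.$$
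The right-hand side has expectation at most $\delta=\alpha/(m\sqrt{2\kappa})$. Given $(S_s,G)$, the distribution $Q$ is fixed and $G$ is a fixed element of $\mathcal H$. The guarantee of $A$ therefore gives $\mathbb ER_Q(G')\le\mathbb ER_Q(G)+\epsilon$. Thus
$$\mathbb ER_P(G')=\mathbb ER_{P^1}(G')\le\mathbb ER_{P^1}(G)+\epsilon+2\delta=\mathbb ER_P(G)+\epsilon+2\delta,$$
and $2\delta=(\alpha/m)\sqrt{2\tau/\alpha'}$. □

*Proof of Theorem 4.* Let $G_0$ be a best hypothesis for $P$. It is an advised hypothesis at time $0$ with advice at most $d$. Put $k=k_T$ and
$$\alpha_j=d\,16^{-(2^j+j-1)},\qquad m_j=\lceil T2^{-j-1}\rceil.$$
Then $\alpha_0=d$ and $\alpha_j/\sqrt{\alpha_{j+1}}=16\sqrt d\,4^{-j}$.

Apply Lemma 10 for $j=0,\dots,k-1$, with $(\alpha,\alpha',m)=(\alpha_j,\alpha_{j+1},m_j)$. We obtain $G_k$ at a time $t\le\sum_j(m_j-1)\le T$. Its advice is at most $\alpha_k\le dT^{-4}$, and
$$\mathbb E[R_P(G_k)-R_P^*]\le k\epsilon+\sum_{j\ge0}\frac{32\sqrt{2\tau d}}{2^jT}=k\epsilon+64\sqrt2\,\frac{\sqrt{\tau d}}T.$$

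A passive learner that knows the prior can draw its output from the conditional law of $G_k$ given $S_t$. By Pinsker's inequality, this changes the expected error by at most $\sqrt{\alpha_k/2}\le\sqrt d/(4T)$. Since $64\sqrt2+\frac14<91$, the first bound holds on average under every finitely supported prior.

It remains to exchange the prior and the learner. We use the Kneser–Fan minimax theorem [Sion, 1958]. It states that, for a function affine in each of two arguments ranging over convex sets, the minimum over the first and the supremum over the second commute if the first set is compact and the function is continuous in that argument.

Passive learners are measurable maps from samples to distributions on $\mathcal H$. All the laws $P^T$ are dominated by $(\mu\otimes\mathrm{uniform})^T$. In the corresponding $L_\infty$ space, these maps form a convex weak$^*$-compact set, on which the excess error is affine and weak$^*$-continuous. The minimax theorem therefore gives one learner that satisfies the bound for all $P\in\mathcal P$. Take the infimum over $\epsilon$.

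For the second bound, let $G_0$ instead be the output of $A$ on labels simulated from $P$. This adds $\epsilon$ to the error. Its advice is at most $\tau\log2\le\tau$, by (F2) and (F3) with reference $\eta\equiv0$. Repeat the argument with $\tau$ in place of $d$. □

*Proof of Corollary 5.* Run ERM on the first $T$ examples to obtain $g$. By Lemma 9, with probability at least $1-3/(2T)$ the true distribution belongs to the convex family
$$\mathcal P_g=\{P:R_P(g)\le\nu'/2\}.$$
Since the loss is nonnegative, splicing two members of $\mathcal P_g$ gives a distribution under which $g$ has error at most $\nu'$. Thus $(\mathcal P_g)_{[2]}\subseteq\mathcal A_{\nu'}$.

Use the learner of Theorem 4 for $\mathcal P_g$ on the remaining examples, or return $g$ if $\mathcal P_g$ is empty. The failure event adds at most $3/(2T)\le2\sqrt{\tau d}/T$. □

## C Proofs of Tightness

*Proof of Proposition 6.* Take $n$ one-point regions of mass $\gamma/n$, each with the two constant classifiers. Add a point of mass $1-\gamma$ with a single classifier.

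On a point of mass $\mathsf p$, a majority vote over $m$ labels with mean $\widehat\eta$ has excess error at most $\mathsf p\,\mathbb E|\widehat\eta-\eta|\le\mathsf p/\sqrt m$. Dividing the budget evenly among the light points gives
$$\mathrm{Act}(\mathcal A_1,\tau)\le\gamma\sqrt{2n/\tau}.$$

For $T\ge n/\gamma$, let $\eta=0$ on the heavy point. On the light points, let $\eta=\pm\lambda$ with independent uniform signs, where $\lambda=\frac12\sqrt{n/(\gamma T)}$. By (F1), two sample laws that differ in one sign have relative entropy at most $2/3$. Each sign is therefore guessed wrongly with probability at least $(1-1/\sqrt3)/2>1/5$, and each mistake costs $\lambda\gamma/n$. Every passive learner thus has worst-case excess error at least
$$\tfrac1{10}\sqrt{\gamma n/T}.\tag{7}$$
The choice $\gamma=\tau/(800K^2T)$ satisfies $n/T\le\gamma\le1$ and gives the claim. □

For the variant, allow both constants on the heavy point and take $\gamma=n^{-1/2}$, so that $\Delta=1$. Giving half of the labels to the heavy point yields excess error $O(1/\sqrt\tau)$ for $\tau\ge2n$. By (7), once $\tau/n$ exceeds a large enough constant, a passive learner needs $T=\Omega(\tau\sqrt n)$ examples to match this.

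*Proof of Theorem 7.* Let the integer $K$ tend to infinity, and set
$$B=16^K,\qquad n_j=B^{\,2^K-2^{K-j}}\quad(0\le j\le K),\qquad n=n_K,\qquad T=n^2,\qquad\epsilon=\frac1{16n}.$$
For $1\le j\le K$,
$$n_j\ge Bn_{j-1},\qquad\frac{n_{j-1}}{n_j^2}=\frac1{nB}.\tag{8}$$
Also, $\log n=O(K2^K)$ and $k_T=K+O(\log K)$.

*The problem.* For $1\le j\le K$, region $\mathcal X_j$ is a copy of $\mathbb F_2^{n_j}$. Its mass is $\mathsf p_j=1/(8n_j)$, spread uniformly. The remaining mass lies on one point, where $\eta=0$ and all hypotheses agree.

For a binary string $a$, let $a^j$ denote its first $n_j$ bits. The hypotheses are $h_a$ for $a\in\mathbb F_2^n$, where
$$h_a(x)=(-1)^{\langle a^j,x\rangle}\quad\text{for }x\in\mathcal X_j.$$
Let $\lambda_j=n_j/n$. The family $\mathcal P$ consists of all $\eta$ with $|\eta|\le\lambda_j$ on $\mathcal X_j$ for every $j$. It is convex, and $\mathcal P_{[2]}=\mathcal P$.

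Write $\eta=\lambda_jf_j$ on $\mathcal X_j$, and let $\widehat f_j(b)=\mathbb E_x[f_j(x)(-1)^{\langle b,x\rangle}]$ for uniform $x$. Since $\mathsf p_j\lambda_j=2\epsilon$,
$$R(h_a)=\frac12-\epsilon\sum_{j=1}^K\widehat f_j(a^j).\tag{9}$$

*Passive learners.* Draw $a$ uniformly, and let $\eta=\lambda_jh_a$ on each $\mathcal X_j$. By (9), an output $h_{a'}$ with $a'^1\ne a^1$ has excess error $K\epsilon$.

Let $\Lambda_a$ be the likelihood ratio of the sample with respect to $\eta\equiv0$, and let $\mathbb E_0$ denote expectation under $\eta\equiv0$. Suppose that $j$ is the largest index with $a^j=a'^j$. Orthogonality of characters and $T\mathsf p_i\lambda_i^2=n_i/8$ give
$$\mathbb E_0[\Lambda_a\Lambda_{a'}]=\Big(1+\sum_{i=1}^{j}\mathsf p_i\lambda_i^2\Big)^T\le e^{n_j/4}.$$
Set $M_b=\mathbb E_a[\Lambda_a1_{a^1=b}]$. Two independent uniform strings agree on their first $n_j$ bits with probability $2^{-n_j}$. Hence any passive learner guesses $a^1$ with probability at most
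$$\mathbb E_0\max_bM_b\le\Big(\mathbb E_0\sum_bM_b^2\Big)^{1/2}\le\Big(\sum_{j=1}^K2^{-n_j}e^{n_j/4}\Big)^{1/2}=o(1).$$
This proves $\mathrm{Pass}(\mathcal P,T)\ge(1-o(1))K\epsilon$.

*The active learner.* Let $\eta\in\mathcal P$ be arbitrary, and put $\delta=K^{-2}$. An *evaluation* of $f_j(x)$ averages $\lambda_j^{-2}$ labels at $x$ and divides the result by $\lambda_j$. It is unbiased and has variance at most $1$.

For each $j\ge2$, we run the prefix search of Goldreich and Levin [1989] and Kushilevitz and Mansour [1993] on $f_j$, but stop it at length $n_{j-1}$. For a string $b$ of length $i$, define
$$W_j(b)=\sum_{c\text{ extends }b}\widehat f_j(c)^2=\mathbb E\big[f_j(u,z)f_j(u',z)(-1)^{\langle b,u+u'\rangle}\big],$$
where $u,u'\in\mathbb F_2^i$ and $z\in\mathbb F_2^{n_j-i}$ are independent and uniform. A median of means estimates $W_j(b)$ within $\delta^2/4$, with failure probability at most $n^{-2}$, from $O(\delta^{-4}\log n)$ evaluations.

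Starting from the empty string, extend the surviving strings by one bit at a time, and keep those whose estimate is at least $3\delta^2/4$. Suppose that all estimates are accurate. By Parseval's identity, at most $2/\delta^2$ strings survive at each length. Moreover, every $c$ with $|\widehat f_j(c)|\ge\delta$ has its prefix among the survivors. If more than $2/\delta^2$ strings ever survive, the learner stops and returns any hypothesis.

Let $C_j$ be the set of survivors of length $n_{j-1}$, and let $C_1$ contain only the empty string. For $b\in C_j$, define
$$V(b)=\sum_{1\le i<j}\widehat f_i(b^i).$$
Estimate each term within $\delta$, again with failure probability at most $n^{-2}$. Choose the string $\widehat b\in\bigcup_jC_j$ with the largest estimated $V$. Complete it with uniformly random bits to $\widehat a\in\mathbb F_2^n$, and return $h_{\widehat a}$.

*Its error.* Suppose that all estimates are accurate, and let $h_a$ be optimal. Let $J$ be the largest index with $\widehat f_J(a^J)\ge\delta$, or let $J=1$ if there is none. Then $C_J$ contains a prefix $b$ of $a$, and
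$$\sum_j\widehat f_j(a^j)\le V(b)+1+K\delta\le V(\widehat b)+1+3K\delta.$$
If $\widehat b\in C_j$ and $i\ge j$, then $\widehat a^{\,i}$ contains at least $n_i/2$ random bits. Parseval's identity gives $\mathbb E|\widehat f_i(\widehat a^{\,i})|\le2^{-n_i/4}$. By (9), the excess error is at most
$$\epsilon\big(1+3K\delta+K2^{-n_1/4}\big)=(1+o(1))\,\epsilon.$$
There are at most $K^{O(1)}n$ estimates, and the excess error never exceeds $2K\epsilon$. Inaccurate estimates therefore contribute $o(\epsilon)$.

*Its budget.* Region $j$ uses at most $K^{O(1)}n_{j-1}\log n$ evaluations, each of which costs $n^2/n_j^2$ labels. By (8), the total number of labels is at most
$$K^{O(1)}\frac nB\log n\le K^{O(1)}8^{-K}n.$$
For large $K$ we may thus take $\tau=4^{-K}n$. Since $d\le n$,
$$\frac{\sqrt{\tau d}}T\le\frac{2^{-K}}n=o(\epsilon).$$
Together with $k_T=(1+o(1))K$, this completes the proof. □
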